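# Unbiased Low Rank Recovery and the Quadratic Price of the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex regularizers are used to remove bias and to match an oracle that knows the structure of the signal. For a $d\times d$ matrix of rank $r$, order $rd$ measurements give the optimal Frobenius error, but existing guarantees of oracle accuracy in spectral norm on a fixed design require order $r^2d$. We determine when the extra factor is needed.

It is not needed if all non-zero singular values exceed a constant multiple of the noise level. Under restricted isometry with an absolute constant, a thresholded gradient method run on data with added imaginary noise is unbiased up to exponentially small terms, finds the rank, and estimates each linear functional at the parametric rate.

If weak singular values are allowed, the factor is needed, up to logarithms, by every normalized design and every estimator. With $rd\lesssim n\le d^2/24$ measurements and noise variance $\sigma^2$, the best spectral error is $\sigma(\sqrt{d/n}+rd/n)$, up to logarithmic factors in the second term. For Gaussian designs the threshold for oracle accuracy is $n\asymp\min(r^2d,d^2)$, with no logarithmic loss.

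## 1 INTRODUCTION

Convex regularizers shrink large coefficients and therefore give biased estimates. Fan and Li (2001) proposed non-convex regularizers as a remedy, with the *oracle property* as the goal: the estimator should behave like least squares with the support known. Lin, Jin and Zhang (2014) obtained this property efficiently, by gradient descent with a hard threshold that decreases geometrically. Their result needs an extra condition, their (13), which makes the restricted isometry constant inversely proportional to the sparsity. They asked for the removal of this condition and for an extension to low rank matrices.

For matrices the two questions interact. Sparse vectors form a union of flat pieces, so least squares is unbiased once the support is found. Low rank matrices form a curved set, and noise creates bias even when no singular value is shrunk. The design can then collect small errors from $r$ directions into one. Known fixed design bounds prevent this through a condition of the same type, which costs $n\gtrsim r^2d$ measurements although there are only $O(rd)$ parameters.

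We show that the signal strength decides whether this cost is real.

- **Strong signals.** If the non-zero singular values exceed a constant multiple of the noise level, the condition can be removed. We add imaginary noise to the data and use a holomorphic form of thresholding, which cancels the bias to all orders.
- **Arbitrary signals.** Otherwise the condition cannot be removed, whatever the design or the computing time. A component whose size is about $r\sqrt{d/n}$ times the noise level can be hidden completely behind weaker components.

The rest of the paper is arranged in four parts. Section 2 discusses earlier work, Section 3 gives the algorithms and theorems, Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 RELATED WORK

For vectors, Ndaoud (2020) proved the oracle rate and support recovery for decreasing thresholds with a fixed isometry constant, provided the signal is strong. Sup-norm bounds without a signal strength condition hold under incoherence (Lounici, 2008). Chen et al. (2026) showed that sup-norm recovery from Gaussian designs needs quadratically many measurements when both the signal and the noise may depend on the design. This is the closest lower bound to ours. We treat matrices and all designs, and our noise is Gaussian and independent of the design.

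For matrices, optimal Frobenius bounds with $n\asymp rd$ are known (Candès and Plan, 2011; Rohde and Tsybakov, 2011). Xia (2014) and Carpentier and Kim (2018) obtained optimal spectral and Schatten rates under isometry conditions that require at least order $r^2d$ Gaussian measurements. The latter use decreasing thresholds, and our Algorithm 1 and Theorem 1 are variants of known results.

When the signal is fixed before a random design is drawn, sample splitting or decoupling avoids the factor $r$ (Xia, 2019; Stöger and Zhu, 2025). Those results do not give one design that serves all signals. Widths of Schatten balls (Hinrichs et al., 2021) give lower bounds for approximately low rank matrices, but not for exactly low rank ones.

Several of our tools have precedents. Imaginary noise was used by Stefanski (1989) to estimate entire functions of a normal mean without bias; see Koltchinskii and Zhilova (2021) for bias reduction in high dimensions. Our lower bounds use moment matching (Lepski et al., 1999) and matching of characteristic functions (Cai and Jin, 2010). Hiding a coefficient behind weak nuisance terms appears in Cai and Guo (2017). We know of no earlier use of the priors in Lemma 3.

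## 3 LOW RANK RECOVERY BY ADAPTIVE THRESHOLDING

### 3.1 BACKGROUND AND NOTATION

Let $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^n$ be a known linear map with adjoint $\mathcal A^*$. We observe

$$\mathbf y=\mathcal A(X_*)+\mathbf z,\qquad \mathbf z\sim N(0,I_n),\qquad \operatorname{rank}X_*\le r\le d. \tag{1}$$

In the usual scaling, with noise variance $\sigma^2$ and $\|\mathcal A(X)\|_2^2\approx n\|X\|_F^2$, all errors and signal sizes below are multiplied by $\sigma/\sqrt n$.

We write $\|M\|$ for the spectral norm, $\|M\|_{S_q}$ for the Schatten norm, and $\|M\|_{(k)}$ for the $\ell_2$ norm of the $k$ largest singular values. The smallest non-zero singular value is $\sigma_{\min}(M)$. The letters $c,C$ denote positive absolute constants, and $d$ is assumed to exceed an absolute constant. A *Gaussian design* has independent $N(0,1/n)$ coefficients.

**Definition 1** (Restricted isometry)**.** The constant $\delta$ is the smallest number such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ for all real $X$ of rank at most $10r$.

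The lower bounds use only the following normalization, which holds whenever $\delta\le1$.

**Assumption 1.** $\|\mathcal A(\mathbf u\mathbf v^\top)\|_2\le2$ for all real unit vectors $\mathbf u,\mathbf v$.

We extend $\mathcal A$ and $\mathcal A^*$ complex-linearly. Taking real and imaginary parts shows that Definition 1 holds for complex matrices of rank at most $5r$. Polarization and duality then give, for $\delta\le 1$,

$$\|(I-\mathcal A^*\mathcal A)E\|_{(k)}\le\delta\|E\|_F,\qquad \|\mathcal A^*\zeta\|_{(r)}\le2\|\zeta\|_2. \tag{2}$$

The first bound requires $k+\operatorname{rank}E\le10r$ for real $E$, and $k+\operatorname{rank}E\le5r$ for complex $E$.

**Lemma 1.** *Let $M$ be a real random $k\times k'$ matrix with $k'\le k$. Suppose $\mathbf u^\top M\mathbf v$ is centered Gaussian with variance at most $s^2$ for all unit $\mathbf u,\mathbf v$. Then $\mathbb P(\|M\|>8s\sqrt k)\le e^{-3k}$.*

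*Proof.* The norm is at most twice the maximum of $\mathbf u^\top M\mathbf v$ over $1/4$-nets of size at most $9^k$, and $81^ke^{-8k}\le e^{-3k}$. ∎

The natural oracle is least squares with the column space of $X_*$ known. Its error is centered Gaussian with covariance at most $(1-\delta)^{-1}I$. For small $\delta$ it estimates $\langle B,X_*\rangle$ within $O(\|B\|_F)$, and by Lemma 1 its spectral error is $O(\sqrt d)$. The column space is a continuous parameter, so we ask for these properties rather than equality with the oracle.

**Definition 2** (Minimax error)**.** $\mathcal R_q(\mathcal A,a)$ is the infimum of all $\rho$ for which some, possibly randomized, estimator satisfies $\mathbb P(\|\widehat X-X_*\|_{S_q}\le\rho)\ge3/4$ for every $X_*$ of rank at most $r$ whose non-zero singular values are at least $a$. We put $\mathcal R_q(\mathcal A)=\mathcal R_q(\mathcal A,0)$. *Oracle accuracy* means $\mathcal R_\infty=O(\sqrt d)$.

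### 3.2 THRESHOLDED GRADIENT DESCENT WITH IMAGINARY NOISE

Set $\lambda=32\sqrt d$ and $\tau=30\lambda$. The first algorithm is the matrix form of the method of Lin et al. (2014).

> **Algorithm 1** Adaptive singular value thresholding
>
> 1. Set $X_0=0$ and $R=2(\|\mathbf y\|_2+\sqrt r\lambda)$.
> 2. For $t=0,1,\dots$, put $\tau_t=2^{-t}R+2\lambda$ and $Z_t=X_t+\mathcal A^*(\mathbf y-\mathcal A(X_t))$. Obtain $X_{t+1}$ from $Z_t$ by deleting all singular values that are at most $\tau_t$.
> 3. Output $\widetilde X=X_{t+1}$ for the first $t$ with $\tau_t\le3\lambda$.

If $\mathbf z'$ is an independent copy of $\mathbf z$, the law of $\zeta=\mathbf z+\mathrm i\mathbf z'$ is invariant under $\zeta\mapsto e^{\mathrm i\phi}\zeta$. A holomorphic function of $\zeta$ therefore averages to its value at zero. To exploit this, we need a thresholding map that is holomorphic near $X_*$ and Lipschitz everywhere.

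Let $g(s)=\min(1/s,\,4s/\tau^2)$, with $g(0)=0$. For a complex matrix with singular value decomposition $M=U\Sigma V^*$, put $\operatorname{inv}(M)=Vg(\Sigma)U^*$. This equals $M^{-1}$ when all singular values are at least $\tau/2$. Define

$$\mathcal D(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad \mathcal T(Z)=Z-\Big[\frac1{2\pi\mathrm i}\oint_{|w|=\tau}w\operatorname{inv}\big(wI-\mathcal D(Z)\big)\,dw\Big]_{12}.$$

Here $Z^\top$ is the transpose without conjugation, and $[\cdot]_{12}$ is the upper right block.

> **Algorithm 2** Bias removal by imaginary noise
>
> 1. Set $X_0=\widetilde X$ and draw an independent $\mathbf z'\sim N(0,I_n)$.
> 2. For $t=0,\dots,T-1$, put $Z_t=X_t+\mathcal A^*(\mathbf y+\mathrm i\mathbf z'-\mathcal A(X_t))$. Let $X_{t+1}$ be a best rank $2r$ approximation of $\mathcal T(Z_t)$ in Frobenius norm.
> 3. Output $\widehat X=\operatorname{Re}X_T$.

**Remark 1.** We analyze exact arithmetic. The integrand is Lipschitz in $w$, so a Riemann sum with $K$ nodes changes $\mathcal T$ by $O(d/K)$ in Frobenius norm. By the contraction (7), this adds $O(d/K)$ to $\varepsilon$ in Theorem 2. The method therefore runs in polynomial time for any inverse polynomial tolerance.

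### 3.3 MAIN THEORETICAL RESULTS

We begin with the baseline, which holds for all signals.

**Theorem 1.** *Let $\delta\le1/68$ and $2\le q\le\infty$. On the event $\|\mathcal A^*\mathbf z\|\le\lambda$, which has probability at least $1-e^{-3d}$, the matrix $\widetilde X$ has rank at most $2r$ and*

$$\|\widetilde X-X_*\|_{S_q}\le4(3r)^{1/q}\lambda+24\,\delta\sqrt r\,\lambda .$$

This bound gives oracle accuracy only if $\delta\lesssim1/\sqrt r$. The next theorem removes that condition for strong signals.

**Theorem 2.** *Let $\delta\le1/68$ and $\sigma_{\min}(X_*)\ge2\tau$. Take $\log_2(256d)\le T\le d$ and put $\varepsilon=256\,d\,2^{-T}$. There is an event $\Omega$ of probability at least $1-e^{-d}$ with the following properties.*

1. *(Unbiasedness.) $\big\|\mathbb E[(\widehat X-X_*)\mathbf 1_\Omega]\big\|_F\le\varepsilon$.*
2. *(Parametric rate.) For every real $B$ with $\|B\|_F=1$ and every $x>0$,*
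$$\mathbb P\big(\Omega\cap\{|\langle B,\widehat X-X_*\rangle|>68(2+x)+\varepsilon\}\big)\le2e^{-x^2/2}.$$
3. *(Oracle accuracy and rank selection.) On $\Omega$ we have $\|\widehat X-X_*\|<\tau$, and exactly $\operatorname{rank}X_*$ singular values of $\widehat X$ exceed $\tau$.*

Our main lower bound shows that weak components destroy these guarantees on every design.

**Theorem 3.** *Let $\mathcal A$ satisfy Assumption 1, with $d\le n\le d^2/24$ and $r\ge C\log^2d$. Put*

$$\theta=\frac{c\,rd}{\sqrt n\,\log^4d}.$$

*For at least half of the unit vectors $\mathbf u$, there are priors $\Pi_0,\Pi_1$ on positive semidefinite matrices of rank at most $r$ with the following properties.*

1. *The two resulting laws of $\mathbf y$ are within total variation distance $1/d$.*
2. *Under each prior $\mathbf u^\top X\mathbf u$ is constant, and the two constants differ by at least $3\theta/4$.*
3. *Under $\Pi_1$ we have $X\succeq\theta\mathbf u\mathbf u^\top$. Under $\Pi_0$ we have $\|X\|\le\sqrt d+\theta\sqrt{6n}/d$ with probability at least $1-1/d$.*

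**Theorem 4.** *Let $d\le n\le d^2/24$ and $2\le q\le\infty$. Every design satisfying Assumption 1 has*

$$\mathcal R_q(\mathcal A)\ge c\Big(r^{1/q}\sqrt d+\frac{rd}{\sqrt n\,\log^4d}\Big).$$

*Conversely, for every $n\ge Crd$, a Gaussian design has $\mathcal R_q(\mathcal A)\le C(r^{1/q}\sqrt d+rd/\sqrt n)$ with probability at least $1-2e^{-d}$.*

For Gaussian designs, the logarithm can be removed from the threshold.

**Theorem 5.** *Let $r\ge2$ and $n\ge Crd$. With probability at least $1-e^{-cd}$, a Gaussian design satisfies*

$$\mathcal R_\infty(\mathcal A,c\sqrt d)\ge\frac{c\min(r,\sqrt d)\,d}{\sqrt n}\qquad\text{and}\qquad \mathcal R_\infty(\mathcal A,C\sqrt d)\le C\sqrt d .$$

**Remark 2.** By Theorem 4, oracle accuracy for all signals requires $n\gtrsim\min(r^2d/\log^8d,\,d^2)$ on every design. For Gaussian designs, $n\asymp\min(r^2d,d^2)$ is necessary and sufficient. Sufficiency follows from Theorem 4, or from ordinary least squares and Lemma 1 when $n\ge Cd^2$.

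**Remark 3.** Theorem 5 shows that the signal strength in Theorem 2 is optimal up to a constant. For $n\asymp rd$ and $r\le\sqrt d$, lowering that constant raises the spectral error from order $\sqrt d$ to order $\sqrt{rd}$.

**Remark 4.** For a single quantity $\mathbf u^\top X_*\mathbf u$ the contrast is greater. Theorem 2 gives error $O(1)$ with $n\asymp rd$. Without the signal strength condition, Theorem 3 forces error at least $cr/\log^4d$ even at $n=d^2/24$.

## 4 PROOFS

### 4.1 PROOF OF THEOREM 1

The probability bound follows from Lemma 1. On the stated event,

$$(1-\delta)\|X_*\|_F^2\le\langle\mathbf y-\mathbf z,\mathcal A(X_*)\rangle\le(\sqrt{1+\delta}\,\|\mathbf y\|_2+\sqrt r\lambda)\|X_*\|_F,$$

so $\|X_*\|_F\le R$. We show by induction that $\operatorname{rank}X_t\le2r$ and $\|X_t-X_*\|_F\le8\sqrt r\tau_t$. Both hold at $t=0$.

Write $Z_t-X_*=\mathcal A^*\mathbf z+D$, where $D=(I-\mathcal A^*\mathcal A)(X_t-X_*)$. By (2), $\|D\|_{(3r)}\le8\delta\sqrt r\tau_t$. By Weyl's inequality, the $(2r+1)$-th singular value of $Z_t$ is at most $\lambda+8\delta\tau_t\le\tau_t$. Hence $\operatorname{rank}X_{t+1}\le2r$.

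The matrix $X_{t+1}-X_*=(X_{t+1}-Z_t)+\mathcal A^*\mathbf z+D$ thus has rank at most $3r$. The triangle inequality for the $\ell_q$ norm of the top $3r$ singular values gives

$$\|X_{t+1}-X_*\|_{S_q}\le(3r)^{1/q}(\tau_t+\lambda)+8\delta\sqrt r\,\tau_t .$$

For $q=2$ this is at most $4\sqrt r\tau_t\le8\sqrt r\tau_{t+1}$, which closes the induction. Substituting $\tau_t\le3\lambda$ proves the theorem. ∎

### 4.2 PROOF OF THEOREM 2

**Lemma 2.** *Suppose $\sigma_{\min}(X_*)\ge2\tau$.*

*(a) $\|\mathcal T(Z)-\mathcal T(Z')\|_F\le7\|Z-Z'\|_F$ for all complex $Z,Z'$.*

*(b) On the ball $\|Z-X_*\|\le\tau/2$, the map $\mathcal T$ is $5$-Lipschitz in spectral norm and its values have rank at most $2r$. It is holomorphic in the interior, and $\mathcal T(X_*)=X_*$.*

*(c) If $\|Z-X_*\|\le\tau/4$ and $\|D\|_{(r)}\le\sqrt r\tau/4$, then $\|\mathcal T(Z+D)-\mathcal T(Z)\|_F\le17\|D\|_{(r)}$.*

*Proof.* (a) Extend $g$ to an odd function, which is $4/\tau^2$-Lipschitz. For Hermitian $M,M'$ with eigenpairs $(\alpha_j,\mathbf u_j)$ and $(\beta_k,\mathbf v_k)$,

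$$\|g(M)-g(M')\|_F^2=\sum_{j,k}|g(\alpha_j)-g(\beta_k)|^2|\langle\mathbf u_j,\mathbf v_k\rangle|^2\le(4/\tau^2)^2\|M-M'\|_F^2.$$

Applied to Hermitian dilations, this shows that $\operatorname{inv}$ is $4/\tau^2$-Lipschitz in Frobenius norm. The Lipschitz constant of $\mathcal T$ is therefore at most $1+4\sqrt2\le7$.

(b) The matrix $\mathcal D(X_*)$ is real symmetric, and its eigenvalues are zero or have modulus at least $2\tau$. On the ball, all singular values of $wI-\mathcal D(Z)$ are thus at least $\tau/2$ when $|w|=\tau$. So $\operatorname{inv}$ is the true inverse. This gives holomorphy, and the resolvent identity gives the constant $1+\tau^2(2/\tau)^2=5$.

Moreover, $\mathcal T(Z)=[\mathcal D(Z)Q(Z)]_{12}$, where $Q(Z)$ is the Riesz projection for the eigenvalues outside the circle. By continuity, its rank is $2\operatorname{rank}X_*$ throughout the ball. Finally, $\mathcal D(X_*)Q(X_*)=\mathcal D(X_*)$.

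(c) Write $D=D_1+D_2$, where $D_1$ consists of the top $r$ singular components. Then $\|D_2\|\le\|D\|_{(r)}/\sqrt r\le\tau/4$. By (b),

$$\|\mathcal T(Z+D_2)-\mathcal T(Z)\|_F\le5\sqrt{4r}\,\|D_2\|\le10\|D\|_{(r)}.$$

By (a), adding $D_1$ contributes at most $7\|D\|_{(r)}$. ∎

For the analysis we run the iteration from $X_*$ itself. Define functions of $\zeta\in\mathbb C^n$ by $\Delta_0=0$ and

$$E_t=\mathcal A^*\zeta+(I-\mathcal A^*\mathcal A)\Delta_t,\qquad \Delta_{t+1}=\mathcal T(X_*+E_t)-X_* .$$

Define the closed sets

$$\Omega_t=\big\{\zeta:\ \|\mathcal A^*\zeta\|\le\lambda,\ \ \|E_s(w\zeta)\|\le\tau/8\text{ for all }s<t\text{ and }|w|\le1\big\}.$$

If $\zeta\in\Omega_t$ and $|w|\le1$, then $w\zeta\in\Omega_t$. Probabilities below refer to $\zeta=\mathbf z+\mathrm i\mathbf z'$. Applying Lemma 1 to the real and imaginary parts gives $\mathbb P(\Omega_0)\ge1-2e^{-3d}$.

**Step 1: Lipschitz bounds and zero mean.** Let $\zeta,\zeta'\in\Omega_t$ and $\eta=\|\mathcal A^*(\zeta-\zeta')\|_{(r)}$. For $s\le t$,

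$$\|\Delta_s(\zeta)-\Delta_s(\zeta')\|_F\le34\eta,\qquad\|E_s(\zeta)-E_s(\zeta')\|_{(r)}\le2\eta. \tag{3}$$

The first bound is trivial at $s=0$. At each $s$ it implies the second by (2), because $\Delta_s(\zeta)-\Delta_s(\zeta')$ has rank at most $4r$ and $34\delta\le1$. For $s<t$, the second implies the first at $s+1$ by Lemma 2(c). Since $\eta\le2\|\zeta-\zeta'\|_2$, the Lipschitz constants in $\zeta$ are at most $68$ and $4$.

For $\zeta\in\Omega_t$, the maps $w\mapsto\Delta_t(w\zeta)$ and $w\mapsto E_t(w\zeta)$ are holomorphic in the unit disk, continuous on its closure, and zero at $w=0$. Their averages over $|w|=1$ vanish. Rotation invariance of $\Omega_t$ and of the law of $\zeta$ gives

$$\mathbb E[\Delta_t\mathbf 1_{\Omega_t}]=\mathbb E[E_t\mathbf 1_{\Omega_t}]=0. \tag{4}$$

**Step 2: the sets $\Omega_t$ remain large.** Suppose $\mathbb P(\Omega_t)\ge1/2$. Let $F$ be a real $\kappa$-Lipschitz function on $\Omega_t$ with $\mathbb E[F\mathbf 1_{\Omega_t}]=0$, and extend it to a $\kappa$-Lipschitz function on $\mathbb C^n$. The Gaussian Poincaré inequality gives $|\mathbb EF|\,\mathbb P(\Omega_t)\le\mathbb E|F-\mathbb EF|\le\kappa$. Gaussian concentration then gives

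$$\mathbb P\big(\Omega_t\cap\{F>\kappa(2+x)\}\big)\le e^{-x^2/2}. \tag{5}$$

Apply (5) with $F=\operatorname{Re}\mathbf u^*E_t\mathbf v$, $\kappa=4$ and $x=5\sqrt d$. Let $\mathbf u,\mathbf v$ range over a $1/4$-net of the complex unit sphere, which gives at most $9^{4d}$ pairs. We obtain

$$\mathbb P\big(\Omega_t\cap\{\|E_t(\zeta)\|>56\sqrt d\}\big)\le e^{-3d}. \tag{6}$$

The same bound holds for $E_t(w\zeta)$ at each fixed $w$ with $|w|=1$.

Choose at most $8\sqrt r$ points on the unit circle so that every point of the circle is within $1/(2\sqrt r)$ of one of them. By (3), moving $w$ to that point changes $E_t(w\zeta)$ by at most $\lambda$ in spectral norm. Also $56\sqrt d+\lambda\le\tau/8$, and the maximum principle extends a bound on the circle to the disk. Hence

$$\mathbb P(\Omega_t\setminus\Omega_{t+1})\le8\sqrt r\,e^{-3d}.$$

By induction, $\mathbb P(\Omega_t)\ge1-(2+8t\sqrt r)e^{-3d}\ge1-e^{-d}$ for all $t\le T$. Put $\Omega=\Omega_T$.

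**Step 3: the algorithm tracks this sequence.** Let $X_t$ be the iterates of Algorithm 2 and put $e_t=\|X_t-X_*-\Delta_t\|_F$. On $\Omega$ we have $\|\mathcal A^*\mathbf z\|\le\lambda$, so Theorem 1 gives $e_0\le8\sqrt r\lambda\le256d$.

If $t<T$ and $e_t\le e_0$, then (2) gives $\|Z_t-X_*-E_t\|_{(r)}\le\delta e_t\le\sqrt r\tau/4$. By Lemma 2(c), $\mathcal T(Z_t)$ is within $17\delta e_t$ of $X_*+\Delta_{t+1}$. The latter has rank at most $2r$, so truncation at most doubles the distance:

$$e_{t+1}\le34\,\delta e_t\le e_t/2. \tag{7}$$

Thus $\|\widehat X-X_*-\operatorname{Re}\Delta_T\|_F\le\varepsilon\le1$ on $\Omega$.

Claim 1 now follows from (4). Claim 2 follows from (5) with $F=\pm\langle B,\operatorname{Re}\Delta_T\rangle$ and $\kappa=68$. Lemma 2(b) gives $\|\Delta_T\|\le5\tau/8$, so $\|\widehat X-X_*\|<\tau$, and Weyl's inequality completes claim 3. ∎

### 4.3 PROOF OF THEOREM 3

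The mixtures we compare can both be far from pure noise, so the usual chi-square comparison with pure noise is too weak. We instead choose priors for which the square root of the density of $\mathbf y$ is explicit.

For a probability measure $\pi$ on matrices, put $\varphi_\pi(\xi)=\mathbb E_{X\sim\pi}\,e^{\mathrm i\langle\xi,\mathcal A(X)\rangle}$. Reweight $\pi\otimes\pi$ by $\exp(-\|\mathcal A(X-X')\|_2^2/8)$ and normalize. Let $\pi^\sharp$ be the law of $(X+X')/2$ under the reweighted measure.

**Lemma 3.** *Let $p_0,p_1$ be the densities of $\mathbf y$ under the priors $\pi_0^\sharp,\pi_1^\sharp$. With $\xi\sim N(0,I_n/4)$,*

$$\int\sqrt{p_0p_1}=\frac{\mathbb E\,\varphi_{\pi_0}(\xi)\overline{\varphi_{\pi_1}(\xi)}}{\sqrt{\mathbb E|\varphi_{\pi_0}(\xi)|^2\ \mathbb E|\varphi_{\pi_1}(\xi)|^2}}.$$

*Proof.* The standard Gaussian density $f$ satisfies

$$\sqrt{f(\mathbf y-\mathbf a)f(\mathbf y-\mathbf b)}=e^{-\|\mathbf a-\mathbf b\|_2^2/8}\,f\big(\mathbf y-\tfrac{\mathbf a+\mathbf b}2\big).$$

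Put $\psi_b(\mathbf y)=\mathbb E_{X\sim\pi_b}\sqrt{f(\mathbf y-\mathcal A(X))}$. The identity shows that $p_b=\psi_b^2/\int\psi_b^2$. For independent $X\sim\pi_b$ and $X'\sim\pi_{b'}$, it also gives

$$\int\psi_b\psi_{b'}=\mathbb E\,e^{-\|\mathcal A(X-X')\|_2^2/8}=\mathbb E\,\varphi_{\pi_b}(\xi)\overline{\varphi_{\pi_{b'}}(\xi)}.\qquad∎$$

**Lemma 4.** *For every $m\ge1$ there are $t^0,t^1\in[0,1]^m$ such that $\sum_j(t^1_j-t^0_j)=1/(3m^2)$ and $\sum_j(t_j^1)^k=\sum_j(t_j^0)^k$ for $2\le k\le m$.*

*Proof.* Let $P_0$ be the monic Chebyshev polynomial of degree $m$ for $[0,1]$, with roots $t^0$. Define $(Sf)(w)=(f(w)-f(0))/w$. By the Markov brothers' inequality, $S$ has norm at most $2m^2$ on polynomials of degree at most $m$, in the sup norm on $[0,1]$.

Put $\alpha=1/(3m^2)$ and $P_1=e^{-\alpha S}P_0$, which is monic of degree $m$. Then

$$\|P_1-P_0\|_\infty\le(e^{2/3}-1)\|P_0\|_\infty<\|P_0\|_\infty.$$

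So $P_1$ alternates in sign at the $m+1$ extremal points of $P_0$, and it has $m$ roots $t^1$ in $[0,1]$.

Since $S^jP_0$ is the polynomial part of $P_0(w)/w^j$, we have $P_1(w)=e^{-\alpha/w}P_0(w)+O(1/w)$ as $w\to\infty$. Hence $\log(P_1/P_0)=-\alpha/w+O(w^{-m-1})$. The coefficient of $w^{-k}$ on the left is $-\frac1k\sum_j[(t_j^1)^k-(t_j^0)^k]$, and comparing coefficients proves the lemma. ∎

**Step 1: a matrix in the kernel.** In the space of symmetric matrices, let $\mathcal P$ project onto the orthogonal complement of the kernel of $\mathcal A$. Its rank is at most $n$. For uniform $\mathbf u$ and symmetric $B$,

$$\mathbb E(\mathbf u^\top B\mathbf u)^2=\frac{(\operatorname{tr}B)^2+2\|B\|_F^2}{d(d+2)}.$$

Summing over an orthonormal basis of the range of $\mathcal P$ gives $\mathbb E\|\mathcal P(\mathbf u\mathbf u^\top)\|_F^2\le(d+2n)/d^2\le3n/d^2$. Thus at least half of all $\mathbf u$ satisfy $\|\mathcal P(\mathbf u\mathbf u^\top)\|_F^2\le6n/d^2\le1/4$. Fix such a $\mathbf u$ and put

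$$B=-\theta\,\mathcal P(\mathbf u\mathbf u^\top),\qquad K=\theta\mathbf u\mathbf u^\top+B,\qquad\beta=\theta\sqrt{6n}/d .$$

Then $\mathcal A(K)=0$, $\mathbf u^\top K\mathbf u\ge3\theta/4$ and $\|B\|_F\le\beta$.

Let $k_0=\lceil r/4\rceil$. Order the eigenvalues of $(I-\mathbf u\mathbf u^\top)B(I-\mathbf u\mathbf u^\top)$ by decreasing modulus, and obtain $H$ by deleting the first $k_0$. The matrix $F=B-H$ has rank at most $k_0+2$. It is orthogonal to $H$, so $\|F\|_F\le\beta$. With $F_\pm$ its positive and negative parts, put

$$D_1=\theta\mathbf u\mathbf u^\top+F_+,\qquad D_0=F_-,\qquad\text{so that}\qquad D_1-D_0+H=K. \tag{8}$$

Group the remaining eigenvalues by their index in the ranges $(k,2k]$, for $k=k_0,2k_0,4k_0,\dots$, and split each group by sign. An eigenvalue of index above $k$ has modulus at most $\beta/\sqrt k$. After padding with zero columns, we get

$$H=\sum_{l=1}^J\epsilon_lL_lL_l^\top,\qquad L_l\in\mathbb R^{d\times k_l},\qquad\|L_l\|^2\le\beta/\sqrt{k_l}.$$

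Here $\epsilon_l=\pm1$, $k_0\le k_l\le d$ and $J\le2\log_2d$. The ranges of the $L_l$ are orthogonal to each other and to $\mathbf u$.

**Step 2: the priors.** Put

$$m=\lceil5\log_2d\rceil,\qquad N=\Big\lfloor\frac r{8m\log_2d}\Big\rfloor,\qquad\gamma=\frac{3m^2}N.$$

The assumption on $r$ gives $N\ge1$ and $\gamma\le C\log^4d/r$. If the constant in $\theta$ is small enough, then $\gamma\beta\le1/64$. Note also that $JNm\le r/4$.

Take $t^0,t^1$ from Lemma 4. Let $t^{b,l}=t^b$ if $\epsilon_l=1$, and $t^{b,l}=t^{1-b}$ otherwise. With independent $\mathbf g_{laj}\sim N(0,I_{k_l})$, let $\pi_b$ be the law of

$$D_b+\gamma\sum_{l\le J}\sum_{a\le N}\sum_{j\le m}t_j^{b,l}\,L_l\,\mathbf g_{laj}\mathbf g_{laj}^\top L_l^\top ,$$

and set $\Pi_b=\pi_b^\sharp$.

Under $\Pi_b$, the matrix $X$ satisfies $X\succeq D_b\succeq0$ and has rank at most $k_0+3+2JNm\le r$. Moreover $\mathbf u^\top X\mathbf u=\mathbf u^\top D_b\mathbf u$. With (8), this proves claim 2 and the first part of claim 3.

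**Step 3: the characteristic functions nearly agree.** Write $\varphi_b=\varphi_{\pi_b}$. Let $W$ be the symmetric part of $\mathcal A^*\xi$, and put $M_l=2\gamma L_l^\top WL_l$. Then

$$\varphi_b(\xi)=e^{\mathrm i\langle W,D_b\rangle}\prod_{l,j}\det\big(I-\mathrm i\,t_j^{b,l}M_l\big)^{-N/2},$$

with the principal branch taken at each eigenvalue. On the set $\mathcal G=\{\xi:\|M_l\|\le1/2\text{ for all }l\}$, a logarithm of $\varphi_b$ is

$$\mathrm i\langle W,D_b\rangle+\frac N2\sum_l\sum_{k\ge1}\frac{\mathrm i^k}k\operatorname{tr}(M_l^k)\sum_j(t_j^{b,l})^k .$$

Subtract the expression for $b=0$ from that for $b=1$. By Lemma 4 and (8), the linear terms give $\mathrm i\langle W,K\rangle=\mathrm i\langle\xi,\mathcal A(K)\rangle=0$, and the terms with $2\le k\le m$ cancel. Therefore, on $\mathcal G$,

$$\varphi_1=\varphi_0e^{\omega},\qquad|\omega|\le\tfrac12JNm\,d\,2^{-m}\le d^{-3}/8. \tag{9}$$

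**Step 4: the complement of $\mathcal G$ is negligible.** Let $\nu_b$ be the probability measure with density proportional to $|\varphi_b|^2$ with respect to $N(0,I_n/4)$. For real symmetric $M$ and standard Gaussian $\mathbf g$,

$$\big|\det(I-\mathrm itM)^{-1/2}\big|^2=\det(I+t^2M^2)^{-1/2}=\mathbb E\,e^{-t^2\|M\mathbf g\|_2^2/2}.$$

Each $M_l$ is linear in $\xi$. So $|\varphi_b|^2$ is an average of functions $e^{-Q(\xi)}$, with $Q$ a positive semidefinite quadratic form. It follows that $\nu_b$ is a mixture of centered Gaussians with covariance at most $I_n/4$.

Under each of these Gaussians, Assumption 1 shows that $M_l$ satisfies Lemma 1 with $s=2\gamma\beta/\sqrt{k_l}$. Since $16\gamma\beta\le1/4$, we get $\nu_b(\mathcal G^c)\le Je^{-3k_0}\le d^{-3}$.

On $\mathcal G$, (9) gives $\operatorname{Re}\varphi_0\overline{\varphi_1}\ge(1-d^{-3})\max_b|\varphi_b|^2$. On $\mathcal G^c$ we use Cauchy–Schwarz. Lemma 3 then yields

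$$\int\sqrt{p_0p_1}\ge(1-d^{-3})^2-d^{-3}\ge1-3d^{-3}.$$

The total variation distance is at most $\big(1-(\int\sqrt{p_0p_1})^2\big)^{1/2}\le1/d$. This is claim 1.

**Step 5: the norm under $\Pi_0$.** Let $X,X'$ be built from the vectors $\mathbf g,\mathbf g'$. For each index put $\mathbf a=(\mathbf g+\mathbf g')/\sqrt2$ and $\mathbf b=(\mathbf g-\mathbf g')/\sqrt2$. Then

$$\mathbf g\mathbf g^\top-\mathbf g'\mathbf g'^\top=\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top,\qquad\mathbf g\mathbf g^\top+\mathbf g'\mathbf g'^\top=\mathbf a\mathbf a^\top+\mathbf b\mathbf b^\top .$$

Given all the $\mathbf b$'s, $X-X'$ is linear in the $\mathbf a$'s. Under the reweighted measure, the $\mathbf a$'s are therefore conditionally jointly Gaussian, centered, with covariance at most $I$. The same holds with the roles exchanged.

In group $l$, arrange the $\mathbf a$'s and the $\mathbf b$'s into two $k_l\times Nm$ matrices, noting that $Nm\le k_l$. By Lemma 1, all these matrices have norm at most $8\sqrt{k_l}$, except with probability $2Je^{-3k_0}\le1/d$. Group $l$ then contributes a matrix of norm at most $64\gamma\beta\sqrt{k_l}\le\sqrt d$ to $(X+X')/2$. The groups have orthogonal ranges and $\|D_0\|\le\beta$, which completes claim 3. ∎

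### 4.4 PROOF OF THEOREM 4

The first term follows from Assouad's argument. Fill the first $r$ rows of $X_*$ with independent random signs times $1/20$, and set the other rows to zero. Flipping one sign moves $\mathcal A(X_*)$ by at most $1/5$, so any estimator gets each sign wrong with probability at least $0.45$. With probability greater than $1/4$, it gets at least a tenth of the signs wrong. The first $r$ rows of the error then have Frobenius norm at least $c\sqrt{rd}$, and hence Schatten norm at least $cr^{1/q}\sqrt d$.

If $r<C\log^2d$, the first term dominates the second up to a constant. Otherwise Theorem 3 applies. An estimator with error below $3\theta/8$ with probability $3/4$ would distinguish $\Pi_0$ from $\Pi_1$ through $\mathbf u^\top\widehat X\mathbf u$, contradicting claim 1 of that theorem.

For the converse we use the theorem of Gordon (1988). On a set of matrices with unit Frobenius norm and Gaussian width $w$, a Gaussian design satisfies $\big|\|\mathcal A(X)\|_2-1\big|\le(w+1+x)/\sqrt n$ uniformly, with probability at least $1-2e^{-x^2/2}$. For rank at most $10r$ we have $w\le2\sqrt{10rd}$. Taking $x=\sqrt{2d}$ gives $\delta\le C\sqrt{rd/n}$, and Theorem 1 applies. ∎

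### 4.5 PROOF OF THEOREM 5

The upper bound follows from Theorem 2 and the bound on $\delta$ just proved.

For the lower bound we use two facts about a standard Gaussian $h\times p$ matrix with $h\le p$ (Davidson and Szarek, 2001). Its extreme singular values have means in $[\sqrt p-\sqrt h,\sqrt p+\sqrt h]$, and each passes its end of that interval by $x$ with probability at most $e^{-x^2/2}$. Put

$$p=d-1,\quad h=\lfloor p/4\rfloor,\quad k=\min(r-1,\lfloor\sqrt p\rfloor),\quad\kappa=\tfrac1{81},\quad\epsilon=\tfrac{\kappa^2}8,\quad a^2=\tfrac{\epsilon h}8 .$$

**Step 1: the prior.** Consider signals

$$X=\begin{pmatrix}\mathbf v^\top&M\\Y&0\\0&0\end{pmatrix},\qquad\mathbf v\in\mathbb R^p,\quad Y\in\mathbb R^{h\times p}.$$

The scalar $M$ will depend only on the design, so its contribution can be subtracted from $\mathbf y$. Rotate $\mathbb R^n$ using a QR decomposition of the part of the design that acts on $\mathbf v$. The data become

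$$\mathbf y_1=G\mathbf v+\mathcal B(Y)+\mathbf z_1\in\mathbb R^p,\qquad\mathbf y_2=\mathcal C(Y)+\mathbf z_2\in\mathbb R^{n-p}.$$

Here $G$ is almost surely invertible, and $\mathcal B,\mathcal C$ have independent $N(0,1/n)$ coefficients, independent of $G$.

Draw a uniform unit vector $\mathbf w\in\mathbb R^p$ and an independent uniform $h\times k$ matrix $U$ with orthonormal columns. Write the polar decomposition $\mathcal B^*\mathbf w=SO$, with $S\succeq0$ and $OO^\top=I_h$. Set

$$Y=a\,UU^\top O,\qquad\mathbf b=\mathcal B(Y),\qquad\mathbf v=-G^{-1}\mathbf b .$$

Then $\mathbf y_1=\mathbf z_1$ and $\operatorname{rank}X\le k+1\le r$.

Given the design, $\mathbf v$ is bounded, so we can choose $M^2\ge\sup\|\mathbf v\|_2^2+a^2$. For a scalar $\alpha$ and $\mathbf x$ in the range of $U$,

$$\|\alpha\mathbf v+Y^\top\mathbf x\|_2^2+\alpha^2M^2\ge\tfrac12a^2\|\mathbf x\|_2^2+a^2\alpha^2 .$$

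Hence $\sigma_{\min}(X)\ge a/\sqrt2\ge c\sqrt d$.

**Step 2: an accurate estimator locates $\mathbf w$.** Except on a set of designs of probability $e^{-cd}$, the following hold.

- $\|G\|\le3$.
- $\|\mathcal B^*\mathbf w\|\le10\sqrt{p/n}$ for all unit $\mathbf w$, by a $1/2$-net.
- $S\succeq\frac14\sqrt{p/n}\,I$ for all but a fraction $e^{-p/64}$ of the vectors $\mathbf w$, by Markov's inequality.

Put $\Theta=ak\sqrt{p/n}$. For these $\mathbf w$, we have $\langle\mathbf w,\mathbf b\rangle=a\operatorname{tr}(U^\top SU)\ge\Theta/4$ and $\|\mathbf b\|_2\le10\Theta$.

Suppose $\|\widehat X-X\|\le\Theta/24$. Read $\widehat{\mathbf v}$ from the first row of $\widehat X$ and put $\widehat{\mathbf b}=-G\widehat{\mathbf v}$. Then $\|\widehat{\mathbf b}-\mathbf b\|_2\le\Theta/8$, so

$$\langle\mathbf w,\widehat{\mathbf b}\rangle\ge\kappa\|\widehat{\mathbf b}\|_2>0. \tag{10}$$

**Step 3: no estimator can locate $\mathbf w$.** We use the second moment method, as in Verzelen (2012). Let $\mathbb Q$ be the law under which $\mathbf y_1\sim N(0,I)$ and $\mathbf y_2\sim N(0,(1+a^2k/n)I)$ are independent of each other, of $\mathbf w$ and of the design. Let $\Lambda$ be the likelihood ratio of $(\mathbf w,\mathbf y)$ with respect to $\mathbb Q$, given the design.

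Fix $\mathbf w$ and $\mathcal B$, and build $Y,Y'$ from independent $U,U'$. For one coordinate of $\mathbf y_2$ and its row of $\mathcal C$, Mehler's formula shows that the product of the two likelihood ratios has $\mathbb Q$-mean

$$\sum_{j\ge0}\Big(\frac{\langle Y,Y'\rangle}{n+a^2k}\Big)^j\le1+\frac{\langle Y,Y'\rangle}n.$$

The inequality holds because $\langle Y,Y'\rangle=a^2\|U'^\top U\|_F^2\in[0,a^2k]$. Taking the product over coordinates gives $\mathbb E_{\mathbb Q}\Lambda^2\le\mathbb E\exp(a^2\|U'^\top U\|_F^2)$.

Realize $U$ as the polar factor of a standard Gaussian $h\times k$ matrix $\Gamma$. Then $\mathbb E[\Gamma\mid U]=\mu U$ with $\mu\ge\sqrt h-\sqrt k\ge\sqrt h/2$. Jensen's inequality gives

$$\mathbb E_{\mathbb Q}\Lambda^2\le\mathbb E\exp\big(\tfrac\epsilon2\|U'^\top\Gamma\|_F^2\big)=(1-\epsilon)^{-k^2/2}\le e^{\epsilon p}.$$

So $\mathbb E_{\mathbb Q}[\Lambda^2\mid\mathcal A]\le e^{2\epsilon p}$, except on designs of probability $e^{-\epsilon p}$.

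Fix a design outside all the exceptional sets, and any estimator. Under $\mathbb Q$, the event (10) puts $\mathbf w$ in a spherical cap chosen independently of it, so its probability is at most $e^{-\kappa^2p/2}=e^{-4\epsilon p}$. By Cauchy–Schwarz, its true probability is at most $e^{-\epsilon p}$. Therefore

$$\mathbb P(\|\widehat X-X\|\le\Theta/24)\le e^{-\epsilon p}+e^{-p/64}<3/4.$$

Since $\Theta\ge c\min(r,\sqrt d)\,d/\sqrt n$, the theorem follows. ∎

## 5 CONCLUSION

On a fixed design, order $rd$ measurements suffice for nearly unbiased, oracle accurate recovery of a rank $r$ matrix whose components are all strong. Once weak components are allowed, every design and estimator needs order $\min(r^2d,d^2)$ measurements, up to logarithms. For Gaussian designs this threshold holds without logarithms.

Three questions remain. We have not determined the logarithmic factor for general designs, or in the Gaussian error rate when $r\gg\sqrt d$. The two signal strengths in Theorem 5 differ by a large constant, and the transition between them is not located. Finally, Algorithm 2 uses Gaussian noise of known variance, and we do not know how far that assumption can be relaxed.
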